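\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dC}{\dot C}

\begin{document}
\title[Half-sample confidence bands]{Half-sample confidence bands for copulas in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct simultaneous confidence bands for a whole $d$-dimensional copula, with unknown continuous margins, when $d$ tends to infinity with the sample size $n$. The half-width is the uniform distance between the empirical copulas of the sample and of its first half. We prove a zero-one law: the coverage tends to one if the band is inflated by any fixed factor, and to zero if it is deflated. The law holds under the condition $d=o(n)$ for finitely dependent coordinates, without any smoothness, and for a fixed completely monotone Archimedean generator satisfying a growth condition (Clayton, Frank, Gumbel). It holds when $n\ge d^{1+a}$, $a>0$, for all Gaussian copulas having a fixed proportion of eigenvalues bounded away from zero. These results follow from a nonasymptotic inequality which involves only a weighted sum of the partial derivatives of the copula and a Lindeberg-type term. We also show that the minimax rate over the copulas for which this sum is at most $L$ is $\sqrt{Ld/n}$, for $2\le L\le\min(d,n/d)$.
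\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\RR^d$, $d\ge2$, with distribution function $H$ and continuous margins $F_1,\dots,F_d$. By Sklar's theorem, exactly one distribution function $C$ on $[0,1]^d$ with uniform margins, the copula of $X$, satisfies
$$H(x)=C(F_1(x_1),\dots,F_d(x_d)).$$
Given $n$ independent copies of $X$, let $R_{ij}$ be the rank of the $i$th observation in the $j$th coordinate. The empirical copula of Deheuvels \cite{De} and its maximal error are
$$C_n(u)=\frac1n\sum_{i=1}^n\II\{R_{i1}\le nu_1,\dots,R_{id}\le nu_d\},\qquad D_n=\|C_n-C\|,$$
where $\|\cdot\|$ is the supremum norm on $[0,1]^d$.

In the terminology of Deheuvels and Mason \cite{DM}, a band $\hat C_n\pm w_n$ around an estimator $\hat C_n$ is \emph{asymptotically optimal} if, for every $\delta\in(0,1)$,
\begin{align}
\PP\big(|\hat C_n(u)-C(u)|\le(1+\delta)w_n\ \text{ for all }u\big)&\longrightarrow1,\label{one}\\
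\PP\big(|\hat C_n(u)-C(u)|\le(1-\delta)w_n\ \text{ for all }u\big)&\longrightarrow0.\label{zero}
\end{align}
Ba, Seck and Lo \cite{BSL} raised the problem of finding such bands for copulas. They took $d=2$, the local linear estimator of Chen and Huang \cite{CH}, and a multiple of $\sqrt{\log\log n/n}$ for $w_n$. Such a width cannot satisfy \eqref{zero} when $\sqrt n\|\hat C_n-C\|$ is bounded in probability. In fixed dimension, this boundedness holds for the empirical copula, and also for its kernel versions under the assumptions of Omelka, Gijbels and Veraverbeke \cite{OGV}. Our purpose is to show that the bands sought in \cite{BSL} do exist, for large classes of copulas, when the dimension tends to infinity.

For fixed $d$, the weak convergence and the resampling of $\sqrt n(C_n-C)$ were studied by Fermanian, Radulovi\'c and Wegkamp \cite{FRW}, Segers \cite{Se}, and Kojadinovic and Stemikovskaya \cite{KS}. B\"ucher, Segers and Volgushev \cite{BSV} only require the partial derivatives to be continuous almost everywhere. In growing dimension, the closest work is that of B\"ucher and Pakzad \cite{BP}. They allow $d$ to be exponentially large, but they treat the margins of $C$ of a fixed order, under smoothness conditions. For the whole copula, the only sharp rate that we know of concerns independence. The ranks then form a Latin hypercube, and $D_n$ has order $\sqrt{d/n}$ by the results of Gnewuch and Hebbinghaus \cite{GH} and Doerr, Doerr and Gnewuch \cite{DDG}.

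Much more is available when the margins are known. The error is then $O(\sqrt{d/n})$ for every distribution \cite{Ta,Ha}. Bartlett, Boucheron and Lugosi \cite{BBL} used the discrepancy between two half-samples to bound such errors, and resampling of suprema in high dimension was developed by Arlot, Blanchard and Roquain \cite{ABR} and by Chernozhukov, Chetverikov and Kato \cite{CCK}. These results concern suprema of linear statistics. With ranks, $d$ marginal errors enter through the nonlinear and possibly nonsmooth function $C$, and together they can be of order $d/\sqrt n$.

To define our bands, take $n=2m$. Let $C_m$ be the empirical copula of the first $m$ observations, ranked among themselves, and put
\begin{equation}\label{W}
W_n=\|C_m-C_n\|.
\end{equation}
Our main result is an inequality which shows that the statistic $W_n$ equals the unobservable error $D_n$ up to $o_P(\sqrt{d/n})$, when $d\to\infty$ and $d=o(n)$. It requires a bound on a weighted sum of the first partial derivatives of $C$ and a condition of Lindeberg type, but no continuity of these derivatives. We deduce \eqref{one} and \eqref{zero} for the band $C_n\pm W_n$ in three classes: finitely dependent copulas, Archimedean copulas under a growth condition which covers the families used in \cite{BSL}, and, for $n\ge d^{1+a}$, Gaussian copulas under a spectral nondegeneracy condition.

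The proof has two ideas. Only the marginal fluctuations at distance of order $1/d$ from $0$ and $1$ matter. After a random change of variables, $D_n$ and $W_n$ are then the same Lipschitz functional of two sums of independent vectors which differ only by signs. We compare these sums by Lindeberg's method with a smoothed maximum, as in Chatterjee \cite{Ch}. For Gaussian copulas we use a construction of Nazarov \cite{Na} and the reverse hypercontractive inequality of Borell \cite{Bo}.

Section 2 contains the theorems and some applications, and Section 3 their proofs. The conditions are checked for the three classes in Appendices A and B.

\section{Main results and applications}

\subsection{Results}

A copula is Lipschitz, so its partial derivatives $\dC_j\in[0,1]$ exist almost everywhere. Put $b(t)=\min(t,1-t)$ and define the \emph{influence} of $C$ by
$$I(C)=\operatorname*{ess\,sup}_{u\in[0,1]^d}\ \sum_{j=1}^db(u_j)\dC_j(u)\ \le\ \frac d2 .$$
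Theorem \ref{t1} gives the order of the error, Theorem \ref{t2} compares the error with $W_n$, and Theorem \ref{t3} gives the bands.

\begin{theorem}\label{t1}
\textup{(i)} There is an absolute constant $K$ such that, for all $n$, $d$, $L\ge1$, $t\ge1$ and every copula with $I(C)\le L$,
$$\PP\Big(D_n>K\sqrt{Ldt/n}\Big)\le e^{-t}.$$
\textup{(ii)} Let $2\le L\le\min(d,n/d)$. For every estimator $\hat C_n$ there is a distribution with continuous margins and $I(C)\le L$ under which
$$\PP\Big(\|\hat C_n-C\|\ge\tfrac1{64}\sqrt{Ld/n}\Big)\ge\tfrac14 .$$
\textup{(iii)} In every dimension, all Gaussian copulas and all extreme-value copulas satisfy $I(C)\le1$.
\end{theorem}

\begin{remark}
Uniformly consistent estimation thus requires $d=o(\sqrt n)$ over all copulas, but only $d=o(n)$ when the influence is bounded. In \textup{(iii)} the correlation matrix is arbitrary and may be singular.
\end{remark}

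Let $U$ have distribution function $C$. For $B\ge1$, set
$$Q_u=\sum_{j=1}^d\dC_j(u)^2\big(\II\{U_j\le u_j\}-u_j\big)^2,\qquad
\tau_C(B)=\operatorname*{ess\,sup}_{u\in[0,1]^d}\EE(Q_u-B)_+ .$$
We have $\EE Q_u\le I(C)$ for almost every $u$, and $\tau_C$ measures the uniform integrability of these variables. Finally, put
$$\eps_n=\sqrt{d/n},\qquad \gamma_n(C)=\inf_{B\ge1}\Big\{\tau_C(B)+B\Big(\frac1d+\eps_n\Big)\Big\}.$$

\begin{theorem}\label{t2}
For every $L\ge1$ there is a constant $K_L$ such that, for all even $n$, all $d$ and every copula with $I(C)\le L$,
\begin{equation}\label{main}
\EE|D_n-\EE D_n|+\EE|W_n-\EE D_n|\le K_L\,\eps_n\,\gamma_n(C)^{1/44}.
\end{equation}
\end{theorem}

In particular, $W_n-D_n=o_P(\eps_n)$ if $d\to\infty$, $d=o(n)$, the influences are bounded and the $Q_u$ are uniformly integrable in $u$ and $d$.

We apply this inequality to the following classes. The parameters $k$, $\psi$ and $\alpha$ do not depend on $n$ or $d$.
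\begin{itemize}
\item[(C.1)] All copulas whose coordinates can be split into at most $k$ groups, each made of mutually independent variables. The dependence between groups is arbitrary. This class contains every $(k-1)$-dependent sequence.
\item[(C.2)] The Archimedean copula $C(u)=\psi(\sum_j\varphi(u_j))$, where $\psi(s)=\EE e^{-sV}$ for a random variable $V\in(0,\infty)$, $\varphi=\psi^{-1}$, and
\begin{equation}\label{arch}
L_0:=\sup_{0<t<1}\frac{b(t)|\varphi'(t)|}{\varphi(t)}<\infty .
\end{equation}
\item[(C.3)] All Gaussian copulas whose correlation matrix has at least $\alpha d$ eigenvalues greater than or equal to $\alpha$, where $0<\alpha\le1$.
\end{itemize}

\begin{theorem}\label{t3}
Let $n\to\infty$ through even values, with $d\to\infty$ and $d/n\to0$. In the case \textup{(C.3)}, assume moreover that $n\ge d^{1+a}$ for a fixed $a>0$. Then, for every $\delta\in(0,1)$ and uniformly over each of the classes \textup{(C.1)}, \textup{(C.2)} and \textup{(C.3)},
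\begin{align*}
\PP\big(|C_n(u)-C(u)|\le(1+\delta)W_n\ \text{ for all }u\in[0,1]^d\big)&\longrightarrow1,\\
\PP\big(|C_n(u)-C(u)|\le(1-\delta)W_n\ \text{ for all }u\in[0,1]^d\big)&\longrightarrow0.
\end{align*}
With probability tending to one, $W_n$ lies between two positive multiples of $\sqrt{d/n}$ in the cases \textup{(C.1)} and \textup{(C.2)}, and between positive multiples of $\sqrt{d/(n\log d)}$ and $\sqrt{d/n}$ in the case \textup{(C.3)}.
\end{theorem}

\begin{remark}
The band $C_n\pm W_n$ depends only on the ranks. It has no tuning parameter and does not use the class to which $C$ belongs. The class \textup{(C.3)} imposes no bound on the largest eigenvalue, so it allows strong common factors.
\end{remark}

The last theorem shows that neither the growth of the dimension nor the Lindeberg term can be dispensed with, however the width is chosen.

\begin{theorem}\label{t4}
Let $d\ge2$ be fixed or not, with $d/n\to0$. There are two sequences of distributions with continuous margins and $I(C)\le2$ which have the following property. No sequence of statistics $w_n$ satisfies \eqref{one} and \eqref{zero}, with $\hat C_n=C_n$, along both of them, and none satisfies $w_n-D_n=o_P(\eps_n)$ along both of them.
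\end{theorem}

\subsection{Applications}

\subsubsection{The Clayton, Gumbel and Frank families}
These families correspond to
$$\varphi(t)=t^{-\theta}-1,\qquad \varphi(t)=(-\log t)^\theta,\qquad \varphi(t)=-\log\frac{1-e^{-\theta t}}{1-e^{-\theta}},$$
with $\theta>0$, $\theta\ge1$ and $\theta>0$ respectively. In each case $\psi$ is a Laplace transform \cite{MO}. The ratio in \eqref{arch} is continuous. Its limits at $0$ are $\theta,0,0$ and its limits at $1$ are $1,\theta,1$. Hence Theorem \ref{t3} applies whenever $d\to\infty$ and $d=o(n)$.

\subsubsection{Selection of a family}
In the spirit of \cite{BSL}, reject a family of copulas when none of its members lies in the band $C_n\pm(1+\delta)W_n$. Suppose that the true copula satisfies the assumptions of Theorem \ref{t3}. The proof of that theorem gives $D_n/\EE D_n\to1$ and $W_n/\EE D_n\to1$ in probability. So, with probability tending to one, a family containing $C$ is retained, and every family at distance at least $(2+2\delta)\EE D_n$ from $C$ is rejected.

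\subsubsection{Kernel estimators}
Let $\kappa$ be a probability density on $[-1,1]$. Shrinking the bandwidth near the boundary as in \cite{OGV}, put
$$\hat C_{n,h}(u)=\int C_n\big(u_1-hb(u_1)y_1,\dots,u_d-hb(u_d)y_d\big)\prod_{j=1}^d\kappa(y_j)\,dy .$$
Lemma \ref{l1} below gives $\sup_{h\le h_n}\|\hat C_{n,h}-C\|\le D_n+2h_nI(C)$ for $h_n\le1/2$. The first limit of Theorem \ref{t3} therefore holds for $\hat C_{n,h}$, with any local and data-driven bandwidth $h\le h_n=o(\EE D_n)$. We do not claim the second limit for this estimator.

\subsection{Concluding remarks}
For the classes above, the maximal error of the empirical copula is asymptotically deterministic, and one split of the sample reveals it. We have not tried to optimize the exponent $1/44$, and we do not know whether $d=o(n)$ suffices in the case (C.3). The statistic $W_n$ is a maximum over a grid of $(n+1)^d$ points, and its efficient computation is not addressed here.

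\section{Proofs}

We first collect some tools and then prove the theorems in order. The letters $K$ and $c$ denote positive constants, which are absolute unless otherwise stated.

Since only ranks are used, we may assume that the observations are independent copies $U_1,\dots,U_n$ of $U$. Let $H_n$ be their empirical distribution function, let $F_{nj}$ be its margins, and write $F_n(x)=(F_{nj}(x_j))_{j\le d}$. We regard $C$ as a distribution function on $\RR^d$ and set $b=0$ outside $[0,1]$. With $A_x=\{U\le x\}$ and $\rho(x,y)=\PP(A_x\triangle A_y)$, we have
$$|C(x)-C(y)|\le\rho(x,y)\le|x-y|_1 .$$
Almost surely $C_n(F_n(x))=H_n(x)$, and $F_n(x)$ runs through the whole grid $\{0,1/n,\dots,1\}^d$. Hence
\begin{equation}\label{grid}
\begin{split}
&0\le D_n-\sup_x|H_n(x)-C(F_n(x))|\le d/n,\\
&0\le W_n-\sup_x|H_m(x)-C_n(F_m(x))|\le d/n,
\end{split}
\end{equation}
where, here and below, $x$ ranges over $[0,1]^d$.

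We identify an event concerning $U$ with a Borel subset $E$ of the cube. Let $s_i=1$ for $i\le m$ and $s_i=-1$ for $i>m$, and put
$$Z^0(E)=\frac1n\sum_{i=1}^n\big(\II_E(U_i)-\PP(E)\big),\qquad Z^1(E)=\frac1n\sum_{i=1}^ns_i\big(\II_E(U_i)-\PP(E)\big).$$
Then $Z^0(A_x)=H_n(x)-C(x)$ and $Z^1(A_x)=H_m(x)-H_n(x)$. For $r\in\{0,1\}$, let $z^r_j(t)$ be the value of $Z^r$ on the set $\{u:u_j\le t\}$. The process $Z^1$ is half the difference of two independent copies of $Z^0$ built on $m$ observations. The preliminary bounds below thus need only be checked for $r=0$.

The sets $A_x$ form a class of Vapnik--Chervonenkis dimension at most $d$. By Haussler's theorem \cite{Ha}, for every probability measure and $0<\theta\le1$, this class is covered by $(K/\theta)^d$ balls of $L^1$-radius $\theta$. Let
$$\Omega^r(\theta)=\sup_{\rho(x,y)\le\theta}|Z^r(A_x)-Z^r(A_y)|.$$
The maximal inequality of Gin\'e and Guillou \cite[Proposition 2.1]{GG} then gives
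\begin{equation}\label{vc}
\EE\,\Omega^r(\theta)\le K\Big(\eps_n\sqrt{\theta\log(e/\theta)}+\eps_n^2\log(e/\theta)\Big).
\end{equation}
Taking $\theta=1$ and using the bounded differences inequality, we get for $d\le n$ and $t>0$
\begin{equation}\label{glob}
\PP\Big(\|H_n-C\|>K\eps_n+\sqrt{t/n}\Big)\le e^{-2t},\qquad \EE\|H_n-C\|^2\le K\eps_n^2 .
\end{equation}

\begin{lemma}\label{l1}
Let $w_1,\dots,w_d:\RR\to[0,\infty)$ vanish outside $(0,1)$ and be Lipschitz with constant $1/2$. If $\sum_jw_j(u_j)\dC_j(u)\le\Lambda$ almost everywhere on the cube, then for all $u,v\in\RR^d$,
$$\rho(u,v)\le2\Lambda+2\sum_{j=1}^d\big(|u_j-v_j|-w_j(u_j)\big)_+ .$$
\end{lemma}

\begin{proof}
Projecting $u$ and $v$ on the cube leaves the left side unchanged and does not increase the right side. So let $u,v\in[0,1]^d$, and let $e_j$ be the $j$th term of the sum. If $x$ lies on the segment from $u\wedge v$ to $u\vee v$, then $|u_j-v_j|\le e_j+w_j(x_j)+\frac12|u_j-v_j|$. Thus $|u_j-v_j|\le2e_j+2w_j(x_j)$. We now use $\rho(u,v)\le C(u\vee v)-C(u\wedge v)$ and integrate the gradient of $C$ along the segment. By the theorems of Rademacher and Fubini, this proves the inequality for almost all $(u,v)$. It extends to all $(u,v)$ by continuity.
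\end{proof}

\begin{lemma}\label{l2}
\textup{(i)} Let $(E_t)$ be an increasing family of events and let $0<\lambda\le1$. Then $M=\sup_t(|Z^r(E_t)|-\lambda\PP(E_t))_+$ satisfies $\EE e^{cn\lambda M}\le2$. The same holds for $M=\sup_t(|z_j^r(t)|-\lambda b(t))_+$.

\textup{(ii)} If $1/n\le h\le1/2$, the oscillation of $z_j^r$ on a given interval of length $h$ has fourth moment at most $K(h/n)^2$.
\end{lemma}

\begin{proof}
Write $z=z_1^0$. The process $z(t)/(1-t)$ is a martingale. Part (ii) follows from Doob's inequality, the stationarity of the increments of $z$, and $\EE z(h)^4\le K(h/n)^2$.

For (i), the process $Z^0(E_t)$ has the law of $z(\PP(E_t))$. We have
$$\PP\Big(\sup_{t\le p}|z(t)|>y\Big)\le2\exp\Big(-\frac{cny^2}{p+y}\Big),$$
by the inequalities of Doob and Bernstein if $p\le1/2$, and by that of Dvoretzky, Kiefer and Wolfowitz otherwise. If $|z(t)|>\lambda t+y$ and $(l-1)y\le\lambda t\le ly$, then $|z(t)|>ly$. Hence $\PP(M>y)\le\sum_{l\ge1}2e^{-cn\lambda ly/2}$, which gives the first claim with a smaller $c$. The second follows by applying the first at both ends of $[0,1]$.
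\end{proof}

The next two propositions are proved in Appendices A and B.

\begin{proposition}\label{p1}
\textup{(a)} In the class \textup{(C.1)}, $I(C)\le k$ and $\tau_C(B)\le2k^2/B$.

\textup{(b)} In the class \textup{(C.2)}, $I(C)\le L_0$, and $\sup_d\tau_C(B)\to0$ as $B\to\infty$.

\textup{(c)} Every Gaussian copula satisfies $I(C)\le1$ and $\tau_C(d^{5h})\le6d^{-h^2}$ for $0<h<1$.
\end{proposition}

\begin{proposition}\label{p2}
There are $c>0$ and $d_0$, depending only on the class, such that for $d_0\le d\le n$ we have $\EE D_n\ge c\eps_n$ in the classes \textup{(C.1)} and \textup{(C.2)}, and $\EE D_n\ge c\eps_n/\sqrt{\log d}$ in the class \textup{(C.3)}.
\end{proposition}

\begin{proof}(\textbf{Theorem \ref{t1}})

(i) Since $D_n\le1$, we may assume $Ldt/n\le1/4$. Put $\lambda=\sqrt{dt/(Ln)}\le1/2$ and $M_j=\sup(|z_j^0|-\lambda b)_+$. By \eqref{grid} and Lemma \ref{l1} with $w_j=\lambda b$,
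$$D_n\le\frac dn+\|H_n-C\|+2\lambda L+2\sum_{j=1}^dM_j .$$
Lemma \ref{l2} and convexity give $\EE\exp(cn\lambda d^{-1}\sum_jM_j)\le2$. So $\sum_jM_j\le Kdt/(n\lambda)$ with probability at least $1-e^{-t}/2$. We conclude with \eqref{glob}.

(ii) Let $P_p$ be the mixture of the uniform laws on $(0,1)^d$ and $(1,2)^d$, with weights $1-p$ and $p$. Its copula is
$$C^{(p)}(u)=(1-p)\prod_jy_j+p\prod_jy_j',\qquad y_j=\min\Big(\frac{u_j}{1-p},1\Big),\quad y_j'=\frac{(u_j-1+p)_+}p .$$
For any $y\in[0,1]^d$,
\begin{equation}\label{exone}
\sum_j(1-y_j)\prod_{l\ne j}y_l\le1,
\end{equation}
since the left side is the probability that exactly one of $d$ independent events occurs. If some $u_l<1-p$, only the first product contributes to the gradient, and $b(u_j)\le p+1-y_j$. If all $u_l>1-p$, only the second does, and $b(u_j)\le1-y_j'$. Hence $I(C^{(p)})\le1+pd$.

Let $p<p'\le1/2$ and $d(p'-p)\le1$. Evaluating both copulas at $(1-p',\dots,1-p')$ gives
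\begin{equation}\label{sep}
\|C^{(p)}-C^{(p')}\|\ge(1-p')\Big[1-\Big(\frac{1-p'}{1-p}\Big)^{d-1}\Big]\ge\frac{d(p'-p)}8 .
\end{equation}
Moreover, for all $p,p'\in(0,1)$,
\begin{equation}\label{chi}
\int\Big(\frac{dP_{p'}^{n}}{dP_p^{n}}\Big)^2dP_p^{n}=\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)^n .
\end{equation}
Take $p=L/(4d)$ and $p'=p+\frac12\sqrt{p/n}\le2p$. Both copulas have influence at most $L$, and their distance is at least $\frac1{32}\sqrt{Ld/n}$. The quantity \eqref{chi} is at most $e^{1/3}$, so the total variation distance between the laws of the two samples is less than $1/2$. Le Cam's two-point argument gives (ii).

(iii) The Gaussian case is part of Proposition \ref{p1}. An extreme-value copula satisfies $C(u_1^s,\dots,u_d^s)=C(u)^s$. Differentiating at $s=1$, we get, almost everywhere, $\sum_ju_j|\log u_j|\dC_j=C|\log C|\le1/e$. It remains to note that $b(t)\le2t|\log t|$.
\end{proof}

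\begin{proof}(\textbf{Theorem \ref{t2}})

In this proof $K$ may depend on $L$, and $\eps=\eps_n$. Fix $B\ge1$ and let $\gamma=\tau_C(B)+B(1/d+\eps)$. It suffices to prove \eqref{main} with $\gamma$ in place of $\gamma_n(C)$. If $\gamma>2^{-11}$, this follows from Theorem \ref{t1}(i), because $W_n\le D_n+D_m$. Otherwise, put
$$T=\lfloor\gamma^{-1/11}\rfloor\ge2,\qquad\eta=T^{-1/4},\qquad h=\frac1{T^2d}.$$
We shall use repeatedly that
\begin{equation}\label{small}
\max\{\tau_C(B),\,B\eps,\,B/d\}\le T^{-11}.
\end{equation}
Call a random variable \emph{negligible} if its absolute mean is at most $K\eta\eps$. For instance, $d/n=\eps^2$ is negligible, and so is $\Omega^r(1/T)$ by \eqref{vc}. We show that $D_n$ and $W_n$ differ from one and the same constant by negligible terms. This implies \eqref{main}.

\medskip\noindent\textbf{Step 1: only the extreme parts of the margins matter.}
Put $v_j^0(t)=F_{nj}(t)$. Let $v_j^1(t)$ be the least $y\in[0,1]$ such that $F_{nj}(y)=F_{mj}(t)$, which exists because $n=2m$. Then
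\begin{equation}\label{disp}
v_j^0(t)-t=z_j^0(t),\qquad v_j^1(t)-t=z_j^1(t)+z_j^0(t)-z_j^0(v_j^1(t)).
\end{equation}
Writing $v^r(x)=(v_j^r(x_j))_{j\le d}$, we have
\begin{equation}\label{dec}
\begin{split}
H_n(x)-C(F_n(x))&=Z^0(A_x)+C(x)-C(v^0(x)),\\
H_m(x)-C_n(F_m(x))&=Z^1(A_x)+C(x)-C(v^1(x))\\
&\qquad+\big[Z^0(A_x)-Z^0(A_{v^1(x)})\big].
\end{split}
\end{equation}

Call $t\in[0,1]$ \emph{extreme} if $b(t)\le T/d$. Cut the two intervals of extreme points into $2T^3$ \emph{cells} of length $h$. For extreme $t$, let $\bar t$ be the endpoint of its cell which is nearer to $\{0,1\}$, and put $\bar z_j^r(t)=z_j^r(\bar t)$. For other $t$, put $\bar z_j^r(t)=0$. We claim that there are random variables $e_j\ge0$ such that, for all $t$ and $r$,
\begin{equation}\label{s1}
|v_j^r(t)-t-\bar z_j^r(t)|\le10\eta\eps\,b(t)+e_j,\qquad\EE e_j\le K\eta\eps/d .
\end{equation}

Fix $j$, and put $\lambda=\eta\eps\le1/4$ and $M=\max_r\sup(|z_j^r|-\lambda b)_+$. Since $b$ is $1$-Lipschitz, \eqref{disp} gives
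$$|v_j^r(t)-t|\le3(\lambda b(t)+M)+\lambda|v_j^r(t)-t|.$$
Thus $|v_j^r(t)-t|\le4(\lambda b(t)+M)$, and the left side of \eqref{s1} never exceeds $5(\lambda b(t)+M)$.

Suppose that $M\le\lambda T/d$. If $t$ is not extreme, the last bound is at most $10\lambda b(t)$. If $t$ is extreme, then $|v_j^r(t)-t|\le8\lambda T/d\le h$. By \eqref{disp}, the left side of \eqref{s1} is then at most $\omega^0+\omega^1$. Here $\omega^r$ is the largest absolute increment of $z_j^r$ over an interval of length at most $h$ contained in $\{t\in[0,1]:b(t)\le2T/d\}$. We may therefore take $e_j=5M\II\{M>\lambda T/d\}+\omega^0+\omega^1$. Lemma \ref{l2} yields
$$\EE e_j\le\frac{5d\,\EE M^2}{\lambda T}+K(T^3)^{1/4}\sqrt{\frac hn}\le\frac{Kd}{n^2\lambda^3T}+\frac{K\eta\eps}d\le\frac{K\eta\eps}d ,$$
which proves \eqref{s1}.

\medskip\noindent\textbf{Step 2: removing the observations with many extreme coordinates.}
Let $N$ be the number of extreme coordinates of $U$, and let $S=\{N>BT^3\}$. Since $\EE N=2T$, we have for almost every $u$
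\begin{equation}\label{QS}
\EE[Q_u\II_S]\le\tau_C(B)+B\,\PP(S)\le3T^{-2}.
\end{equation}
Let $E_j(t)$ be the set $\{u:u_j\le t\}$ if $t\le1/2$, and the set $\{u:u_j>t\}$ if $t>1/2$. Its probability is $b(t)$. For extreme $t$ we have $\bar z_j^r(t)=\pm Z^r(E_j(\bar t))$, with the sign $+$ near $0$ and $-$ near $1$. With the same sign, put
$$\ell_j^r(t)=\pm Z^r(E_j(\bar t)\setminus S)$$
for extreme $t$, and $\ell_j^r(t)=0$ otherwise. Write $\ell^r(x)=(\ell_j^r(x_j))_{j\le d}$.

Let $\zeta^r\in\RR^{2T^3d}$ be the vector with entries $Z^r(\{u:u_j\in J\}\setminus S)$, where $j\le d$ and $J$ is a cell. Up to its sign, $\ell_j^r(t)$ is a sum of entries of $\zeta^r$ with index $j$. Thus $\ell^r(x)=\Pi_x\zeta^r$, where the linear map $\Pi_x$ is deterministic, does not depend on $r$, and satisfies $|\Pi_x\zeta|_1\le|\zeta|_1$. Also
\begin{equation}\label{zeta}
\EE|\zeta^r|_1\le2T^3d\sqrt{h/n}=2T^2\eps .
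\end{equation}

Define
$$a_j(t)=\min\big\{\PP(E_j(t)\cap S),\ T/d,\ |t-\tfrac12|\big\}.$$
This function is $1$-Lipschitz, vanishes outside $(0,1)$, and equals $\PP(E_j(t)\cap S)$ at extreme points. On $E_j(t)$, the square $(\II\{U_j\le t\}-t)^2$ is at least $1/4$. By the Cauchy--Schwarz inequality and \eqref{QS},
$$\sum_ja_j(u_j)\dC_j(u)\le\big(4T\,\EE[Q_u\II_S]\big)^{1/2}\le4\eta^2\qquad\text{almost everywhere.}$$
Lemma \ref{l2}(i), applied with $\lambda=\eps/\eta$ to the events $E_j(t)\cap S$ at each end of $[0,1]$, gives
$$|\bar z_j^r(t)-\ell_j^r(t)|\le\frac\eps\eta a_j(t)+e_j',\qquad\EE e_j'\le\frac{K\eta}{n\eps}=\frac{K\eta\eps}d .$$

The weights $w_j=10\eta\eps\,b+(\eps/\eta)a_j$ have Lipschitz constant at most $11\eps/\eta\le1/2$. They satisfy the assumption of Lemma \ref{l1} with $\Lambda=(10L+4)\eta\eps$. For $u=x+\ell^r(x)$, the last display and \eqref{s1} give
$$|u_j-v_j^r(x_j)|\le w_j(x_j)+e_j+e_j'\le w_j(u_j)+\frac{11\eps}\eta|\ell_j^r(x_j)|+e_j+e_j' .$$
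By Lemma \ref{l1},
\begin{equation}\label{s2}
\sup_x\rho\big(x+\ell^r(x),v^r(x)\big)\le2\Lambda+\frac{22\eps}\eta|\zeta^r|_1+2\sum_j(e_j+e_j').
\end{equation}
The right side is negligible, by \eqref{zeta} and \eqref{small}.

\medskip\noindent\textbf{Step 3: a common functional.}
By \eqref{zeta} and \eqref{s2}, the variable $\Gamma=\sup_x\rho(x,v^1(x))$ has mean at most $KT^2\eps$. Hence $\PP(\Gamma>1/T)\le KT^{-8}$. The bracket in \eqref{dec} is bounded, uniformly in $x$, by
$$\Omega^0(1/T)+2\|H_n-C\|\,\II\{\Gamma>1/T\},$$
which is negligible by \eqref{glob} and the Cauchy--Schwarz inequality. It follows from \eqref{grid}, \eqref{dec} and \eqref{s2} that $D_n$ (for $r=0$) and $W_n$ (for $r=1$) are equal, up to negligible terms, to
\begin{equation}\label{common}
\sup_x\big|Z^r(A_x)+C(x)-C(x+\Pi_x\zeta^r)\big| .
\end{equation}

By Haussler's theorem, the cube is the union of nonempty sets $\mathcal P_1,\dots,\mathcal P_q$, with $q\le(KT)^d$, such that $\mathcal P_l$ lies within $\rho$-distance $1/T$ of a point $x^l$. For $\sigma=\pm1$, put
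$$g_{l,\sigma}(\zeta)=\sup_{x\in\mathcal P_l}\sigma\big(C(x)-C(x+\Pi_x\zeta)\big).$$
These functions are deterministic and $1$-Lipschitz for $|\cdot|_1$. Let $\xi^r=(Z^r(A_{x^l}))_{l\le q}$. Up to the negligible error $\Omega^r(1/T)$, the quantity \eqref{common} equals
\begin{equation}\label{mx}
\max_{l,\sigma}\big\{\sigma\xi_l^r+g_{l,\sigma}(\zeta^r)\big\}.
\end{equation}

\medskip\noindent\textbf{Step 4: smoothing and changing the signs.}
Let $\beta=T^3d/(\eta\eps)$, and let $G$ be a standard Gaussian vector in $\RR^{2T^3d}$. Define
$$\Psi_0(\xi,\zeta)=\frac1\beta\log\sum_{l,\sigma}e^{\beta(\sigma\xi_l+g_{l,\sigma}(\zeta))},\qquad\Psi(\xi,\zeta)=\EE\,\Psi_0(\xi,\zeta+G/\beta).$$
The difference between \eqref{mx} and $\Psi(\xi^r,\zeta^r)$ is at most $(\log(2q)+\EE|G|_1)/\beta\le K\eta\eps$. The function $\Psi$ is smooth, and it is $1$-Lipschitz for the norm $|\xi|_\infty+|\zeta|_1$.

Consider a direction $(y,y')$ whose entries lie in $[-1,1]$. For $1\le i\le3$, the $i$th derivative of $\Psi_0$ in $\xi$ along $y$ is bounded by $K\beta^{i-1}$. The first derivative of $\Psi_0$ in $\zeta$ along $y'$ exists almost everywhere and is bounded by $|y'|_1$. We let the remaining derivatives in $\zeta$, of which there are at most two, act on the Gaussian density. Each of them costs a factor $K\beta|y'|_2$, and $|y'|_2^2\le|y'|_1$. Consequently the third derivative of $\Psi$ along $(y,y')$ is everywhere bounded by
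\begin{equation}\label{third}
K\beta^2(1+|y'|_1)^2 .
\end{equation}

Now
$$(\xi^0,\zeta^0)=\frac1n\sum_{i=1}^n(Y_i,Y_i'),\qquad(\xi^1,\zeta^1)=\frac1n\sum_{i=1}^ns_i(Y_i,Y_i'),$$
where the $(Y_i,Y_i')$ are independent and identically distributed vectors of centered indicators. For the vector built on $U$, we have $|Y'|_1\le N\II\{N\le BT^3\}+2T$. Therefore $\EE(1+|Y_1'|_1)^2\le KBT^4$.

Change the last $m$ signs one at a time, and expand $\Psi$ around the sum of the other $n-1$ vectors. The terms of first order have mean zero, and those of second order cancel. By \eqref{third} and \eqref{small},
$$\big|\EE\Psi(\xi^0,\zeta^0)-\EE\Psi(\xi^1,\zeta^1)\big|\le\frac{K\beta^2BT^4}{n^2}=KT^{21/2}B\eps^2\le K\eta\eps .$$
Finally, the Efron--Stein inequality gives
$$\operatorname{Var}\Psi(\xi^r,\zeta^r)\le\frac{KBT^4}n=KT^4\,\frac Bd\,\eps^2\le K\eta^2\eps^2 .$$
So $D_n$ and $W_n$ both differ from $\EE\Psi(\xi^0,\zeta^0)$ by negligible terms.
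\end{proof}

\begin{proof}(\textbf{Theorem \ref{t3}})

The influences are bounded, by Proposition \ref{p1}. In the classes (C.1) and (C.2), the choice $B=(1/d+\eps_n)^{-1/2}$ shows that $\gamma_n(C)\to0$ uniformly. In the class (C.3), we may assume $a\le1$, and we take $B=d^{5h}$ with $h=a/20$. Since $\eps_n\le d^{-a/2}$, we obtain
$$\gamma_n(C)\le6d^{-a^2/400}+2d^{-a/4}.$$
By Proposition \ref{p2}, the right side of \eqref{main} is therefore $o(\EE D_n)$, uniformly in each of the three classes. Thus $D_n/\EE D_n\to1$ and $W_n/\EE D_n\to1$ in probability, uniformly, and both limits follow. The order of $W_n$ is given by Theorem \ref{t1}(i) and Proposition \ref{p2}.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{t4}})

Use the laws $P_p$ and $P_{p'}$ from the proof of Theorem \ref{t1}, with $p=1/(4d)$ and $p'=p+A\sqrt{p/n}$, where $A$ is a large constant. For large $n$ both influences are at most $2$, and \eqref{sep} gives $\|C^{(p)}-C^{(p')}\|\ge A\eps_n/16$. Exchanging $p$ and $p'$ in \eqref{chi} gives a quantity bounded by $e^{2A^2}$. Hence events whose probability tends to zero under $P_{p'}^n$ have the same property under $P_p^n$.

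Put $D=\|C_n-C^{(p)}\|$ and $D'=\|C_n-C^{(p')}\|$. Suppose that one of the two properties in the theorem holds along both sequences, and take $\delta=1/3$ in the case of the first. Then $D'\le2D+\eps_n$ with $P_p^n$-probability tending to one. On this event $A\eps_n/16\le3D+\eps_n$, which contradicts Theorem \ref{t1}(i) if $A$ is large enough.
\end{proof}

\section*{Appendix A: Proof of Proposition \ref{p1}}

\noindent\textbf{Checking for (a).}
Let $J$ be one of the groups, and let $j\in J$. An increment of $C$ in the variable $u_j$ is at most the corresponding increment of its $J$-margin. So $\dC_j(u)\le\prod_{l\in J\setminus\{j\}}u_l$, and \eqref{exone} gives $\sum_{j\in J}(1-u_j)\dC_j(u)\le1$. Hence $I(C)\le k$. The contribution of $J$ to $Q_u$ is a sum of independent variables with values in $[0,1]$ and total mean at most $1$. Its second moment is at most $2$. Therefore $\EE Q_u^2\le2k^2$ and $\tau_C(B)\le2k^2/B$.

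\medskip\noindent\textbf{Checking for (b).}
Following Marshall and Olkin \cite{MO}, write $U_j=\psi(\mathcal E_j/V)$, where the $\mathcal E_j$ are independent standard exponential variables, independent of $V$. Put $t_j=\varphi(u_j)$ and $s=\sum_jt_j$. Then $\dC_j(u)=|\psi'(s)||\varphi'(u_j)|=|\psi'(s)|/|\psi'(t_j)|$, and \eqref{arch} gives
$$\EE Q_u\le\sum_jb(u_j)\dC_j(u)\le L_0\,s|\psi'(s)|=L_0\,\EE[sVe^{-sV}]\le L_0 .$$
Fix $\delta>0$. By dominated convergence there are $0<s_0<s_1<\infty$, independent of $d$, such that $\EE Q_u\le\delta$ whenever $s\notin[s_0,s_1]$. Let now $s\in[s_0,s_1]$.

Suppose that $\EE V<\infty$. We have $Q_u\le\sum_j(1-u_j)+\sum_j\II\{U_j>u_j\}$. The first sum is at most $s_1\EE V$. Given $V$, the second is stochastically dominated by a Poisson variable of mean $s_1V$. So $Q_u$ is stochastically dominated by an integrable variable which depends neither on $u$ nor on $d$.

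Suppose that $\EE V=\infty$. Then $|\psi'(t)|\uparrow\infty$ as $t\downarrow0$, and we can choose $t_0>0$ with $|\psi'(s_0)|/|\psi'(t_0)|\le\delta/L_0$. The coordinates with $t_j\le t_0$ satisfy $\dC_j(u)\le\delta/L_0$, so they contribute at most $\delta$ to $\EE Q_u$. There are at most $s_1/t_0$ other coordinates, and each contributes at most $1$ to $Q_u$.

In both cases $\sup_d\tau_C(B)\le\delta$ for large $B$.

\medskip\noindent\textbf{Checking for (c).}
Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Write $U_j=\Phi(X_j)$ and $X_j=\langle Y,\nu_j\rangle$, where $Y$ is standard Gaussian in $\RR^d$ and the $\nu_j$ are unit vectors. Put
$$x_j=\Phi^{-1}(u_j),\qquad p_j=1-u_j,\qquad\mathcal K=\{y:\langle y,\nu_j\rangle\le x_j\text{ for all }j\}.$$
Let $y_j^\perp$ be the component of $y$ orthogonal to $\nu_j$. For almost every $u$, the $x_j$ are distinct and $\dC_j(u)=\PP(x_j\nu_j+Y_j^\perp\in\mathcal K)$. As in Nazarov \cite{Na}, consider the cylinders erected on the facets of $\mathcal K$,
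$$\mathcal G_j=\{y:\langle y,\nu_j\rangle>x_j,\ x_j\nu_j+y_j^\perp\in\mathcal K\}.$$
If $y\in\mathcal G_j$, then $x_j\nu_j+y_j^\perp$ is the point of $\mathcal K$ nearest to $y$. So $y$ determines $\nu_j$ and $x_j$, and the cylinders are disjoint. Since $\PP(Y\in\mathcal G_j)=p_j\dC_j(u)$, we get
\begin{equation}\label{naz}
\sum_jp_j\dC_j(u)\le1 .
\end{equation}
In particular $I(C)\le1$.

By \eqref{naz}, $Q_u\le2+\sum_{p_j<1/2}\dC_j^2\,\II\{X_j>x_j\}$. Let $B=d^{5h}$ and $S=\{Q_u>B\}$, so that $\PP(S)\le1/B$. Put $\pi_j=\PP(S\mid X_j>x_j)$ and $J=\{j:d^{-2}\le p_j<1/2\}$. Then
\begin{equation}\label{QG}
\EE(Q_u-B)_+\le\EE[Q_u\II_S]\le\frac2B+\frac1d+\sum_{j\in J}p_j\dC_j\cdot\pi_j\dC_j .
\end{equation}

Let $\tilde Y=(1-h)Y+\sqrt{2h-h^2}\,Y^*$, where $Y^*$ is an independent copy of $Y$. Borell's reverse hypercontractive inequality \cite{Bo} implies that such a pair, in any dimension, satisfies
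$$\PP(Y\in A,\ \tilde Y\in A')\ge\big(\PP(Y\in A)\,\PP(Y\in A')\big)^{1/h}$$
for all Borel sets $A$ and $A'$. Let $j\in J$, so that $0<x_j\le2\sqrt{\log d}$, and condition on $X_j=t>x_j$. The event $\langle\tilde Y,\nu_j\rangle>x_j$ then has probability at least
$$\bar\Phi(\sqrt h\,x_j)\ge\tfrac13e^{-hx_j^2}\ge\tfrac13d^{-4h}.$$
This event is conditionally independent of the pair $(Y_j^\perp,\tilde Y_j^\perp)$, to which we apply Borell's inequality. We obtain
$$\PP(S,\ \tilde Y\in\mathcal G_j\mid X_j=t)\ge\tfrac13d^{-4h}\big(\PP(S\mid X_j=t)\,\dC_j\big)^{1/h}.$$
Integrate over $t>x_j$ with Jensen's inequality, and sum over the disjoint cylinders. This gives
$$d^{-5h}\ge\PP(S)\ge\tfrac13d^{-4h}\sum_{j\in J}p_j(\pi_j\dC_j)^{1/h}.$$
The weights $p_j\dC_j\le p_j$ have total mass at most $1$, by \eqref{naz}. H\"older's inequality thus bounds the sum in \eqref{QG} by $(3d^{-h})^h$. Hence $\tau_C(d^{5h})\le6d^{-h^2}$. \qed

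\section*{Appendix B: Proof of Proposition \ref{p2}}

We resample a single coordinate. This changes only one margin, but it attaches independent signs to the observations.

\begin{lemma}\label{l3}
Let $2\le d\le n$. Let $(U,U')$ be an exchangeable pair of vectors with distribution function $C$, such that $U_j=U_j'$ for $j<d$. Let $R$ be the event that exactly one of $U_d$ and $U_d'$ is at most $1/2$. Given $u\in[0,1]^{d-1}$, let $G_j$ be the event that $j$ is the only index less than $d$ with $U_j>u_j$, and let $G=\bigcup_{j<d}G_j$. If $\PP(G_j)\le1/(d-1)$ for all $j<d$, then
$$\EE D_n\ge\tfrac1{11}\,\eps_n\,\PP(R\cap G)-n^{-1/2}.$$
\end{lemma}

\begin{proof}
Take $n$ independent copies of the pair, and use primes for the second sample. If $x_d=1/2$, then \eqref{grid} gives
$$H_n(x)-H_n'(x)\le D_n+D_n'+|F_{nd}(\tfrac12)-F_{nd}'(\tfrac12)|,$$
and the last term has mean at most $n^{-1/2}$. The left side equals
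$$\frac1n\sum_{i=1}^n\sigma_i\,\II\{U_{ij}\le x_j\text{ for all }j<d\},\qquad\sigma_i=\II\{U_{id}\le\tfrac12\}-\II\{U_{id}'\le\tfrac12\}.$$
Given the first $d-1$ coordinates of the sample, the $\sigma_i$ are independent and symmetric.

Put $S_j=n^{-1}\sum_i\sigma_i\II\{U_i\in G_j\}$. Choose $x_j=1$ if $S_j>0$, and $x_j=u_j$ otherwise. An observation in $G_j$ is then counted exactly when $S_j>0$. The observations outside $G$ contribute zero in the mean, since $x$ does not depend on their signs. Hence
$$2\,\EE D_n+n^{-1/2}\ge\sum_{j<d}\EE(S_j)_+=\frac12\sum_{j<d}\EE|S_j|.$$
With $q_j=\PP(R\cap G_j)\le2/d$, H\"older's inequality gives
$$\EE|S_j|\ge\frac{(\EE S_j^2)^{3/2}}{(\EE S_j^4)^{1/2}}\ge\frac{q_j}{\sqrt{1+3nq_j}}\ge\frac{q_j\eps_n}{\sqrt7}.$$
The lemma follows, because $4\sqrt7<11$.
\end{proof}

\noindent\textbf{The classes (C.2) and (C.1).}
In the representation $U_j=\psi(\mathcal E_j/V)$, obtain $U'$ by resampling $\mathcal E_d$, and take $u_j=\psi(1/(d-1))$. By symmetry, $\PP(G_j)\le1/(d-1)$. With $\pi=e^{-V\varphi(1/2)}$, dominated convergence gives
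$$\PP(R\cap G)\longrightarrow\EE\big[2\pi(1-\pi)Ve^{-V}\big]>0\qquad(d\to\infty).$$
Since $n^{-1/2}=\eps_n/\sqrt d$, this settles (C.2), and in particular the independence copula. A copula of the class (C.1) has an independent margin of dimension at least $d/k$. Passing to a margin can only decrease $D_n$, so this settles (C.1) too.

\medskip\noindent\textbf{The class (C.3).}
By the restricted invertibility theorem of Spielman and Srivastava \cite[Theorem 2]{SS}, an orthogonal projection matrix of size $d$ and rank $q$ has a principal submatrix of size $\lfloor q/4\rfloor$ whose eigenvalues are at least $q/(4d)$. Our correlation matrix dominates $\alpha$ times a projection of rank at least $\alpha d$. After passing to a margin of dimension at least $\lfloor\alpha d/4\rfloor$, we may thus assume that all eigenvalues are at least $\lambda_0=\alpha^2/4$, and that $d\ge4$. Write $U_j=\Phi(X_j)$. The conditional variance of each $X_j$, given any set of other coordinates, is then at least $\lambda_0$.

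On $\RR^{d-1}$, the function
$$x\longmapsto\EE\max_{j<d}(X_j-x_j)+\frac1{d-1}\sum_{j<d}x_j$$
is convex, differentiable and invariant under the addition of constant vectors. It is coercive on $\{\sum_jx_j=0\}$, so it has a minimizer $x$. The vanishing of the gradient at $x$ means that each index $j<d$ maximizes $X_j-x_j$ with probability $1/(d-1)$. Let $M_1\ge M_2$ be the two largest values among the $X_j-x_j$, $j<d$. For any real $t$, the choice $u_j=\Phi(x_j+t)$ gives $\PP(G_j)\le1/(d-1)$ and $G=\{M_2\le t<M_1\}$.

Put $g_0=1/(8+8\sqrt{\log d})$ and $g=g_0\sqrt{\lambda_0}$. Given the other coordinates, the index $j$ is the maximizer when a standard normal variable exceeds some level $y$. If moreover $M_1-M_2<g$, this variable lies in $(y,y+g_0)$. The normal hazard rate at a point $y$ is at most $y_++1$. So this interval has probability at most $g_0(y_++2)\bar\Phi(y)$, and also at most $d^{-2}$ if $y>2\sqrt{\log d}$. Taking expectations and summing over $j$, we get
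$$\PP(M_1-M_2<g)\le g_0(2\sqrt{\log d}+2)+\frac1d\le\frac12 .$$

Let $\mu$ be the conditional mean of $X_d$ given the other coordinates. We have $\operatorname{Var}\mu\le1$, and $\operatorname{Var}M_1\le1$ by the Gaussian Poincar\'e inequality. Therefore the event
$$\{M_1-M_2\ge g,\ |M_1-\EE M_1|\le3,\ |\mu|\le3\}$$
has probability at least $1/4$. Averaging over $t\in[\EE M_1-4,\EE M_1+3]$, we find a value of $t$ for which $\PP(G,\ |\mu|\le3)\ge g/28$.

Obtain $U'$ by resampling $X_d$ from its conditional law. On $\{|\mu|\le3\}$, the conditional probability of $R$ is at least $\bar\Phi(3/\sqrt{\lambda_0})$. Thus $\PP(R\cap G)\ge c/\sqrt{\log d}$, with $c$ depending only on $\alpha$. Lemma \ref{l3} completes the proof. \qed

\end{document}
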